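# ON THE OPTIMALITY OF RECURSIVE APPROXIMATION OF THE HIGH DIMENSIONAL max FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birbil, Fang, Frenk and Zhang approximate the $n$ dimensional max function by composing two dimensional approximations. We show that at high accuracy no arithmetic circuit (a program using $+,-,\times,\div$, without comparisons or roots) is essentially cheaper than such a recursion. If $\varepsilon\le 2^{-n^6}$, then approximating the max function within $\varepsilon$ on $[-1,1]^n$ takes $\Theta(n\log\log(1/\varepsilon))$ operations. We also consider a fixed maximum of $N$ linear forms whose differences span a space of dimension $r\ge1$. As $\varepsilon\downarrow0$, the number of multiplications and divisions it requires lies between absolute multiples of $r\log\log(1/\varepsilon)$ and $r\log N\log\log(1/\varepsilon)$.

*Key words and phrases.* smoothing methods, max function, recursive approximation, rational approximation, algebraic complexity.

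## 1. Introduction

Smoothing methods for min–max and complementarity problems replace the max function by a differentiable approximation. Many such approximations are available for two arguments. Birbil, Fang, Frenk and Zhang [4] extend them to $n$ arguments by recursion along a binary tree, at the price of $O(n)$ evaluations of the two dimensional formula. This raises the question whether a formula designed directly for $n$ arguments could do better.

The question becomes precise once the two dimensional formula is itself reduced to arithmetic operations. By the results of Zolotarev and Newman [13], accuracy $\varepsilon$ for two arguments takes $\Theta(\log\log(1/\varepsilon))$ operations; see Boullé, Nakatsukasa and Townsend [5, Lemma 1]. Without division it takes $\Theta(\log(1/\varepsilon))$ operations [8]. The recursion therefore costs $O(n\log\log(n/\varepsilon))$, and [5, Theorem 3] gives the analogous bound for networks of max units. To our knowledge, the best available lower bound is the sum $\Omega(n+\log\log(1/\varepsilon))$. A sum is the right answer for the Euclidean norm, where a single square root serves all the coordinates.

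We prove that for the max function the right answer is the product $n\log\log(1/\varepsilon)$, provided that $\varepsilon\le2^{-n^6}$. In this range the recursion is thus optimal, up to an absolute constant, among all arithmetic circuits. In particular, $n^6$ correct bits require $\Theta(n\log n)$ operations.

The classical lower bound methods do not give this directly. The degree bound [15, 2] concerns a prescribed rational function, whereas our function is known only approximately and only at real points. Bounds that also allow comparisons [3, 14] cannot exceed $O(n)$, since $n-1$ comparisons find the maximum exactly. We instead evaluate the circuit at complex points. A parity argument forces a certain Hessian to be nondegenerate at most scales of the variables, while a short circuit would make it degenerate at most scales.

Section 2 contains the preliminaries and Section 3 the main result. Section 4 gives examples and treats a general maximum of linear forms.

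Throughout, $L:=\log_2(1/\varepsilon)$, and $c,C$ are positive absolute constants that may change from line to line. Products and functions of vectors are taken componentwise. For a polynomial $B$, the largest modulus of a coefficient is denoted by $\|B\|$.

## 2. Preliminary Results on Arithmetic Circuits

We use the standard model in which linear operations are free [6]. This only strengthens the lower bounds.

**Definition 1.** *A circuit of cost $s$ is a sequence of rational functions $z_1,\dots,z_s$, where $z_k=\ell\ell'$ or $z_k=\ell/\ell'$ for some real affine combinations $\ell,\ell'$ of the inputs and $z_1,\dots,z_{k-1}$. Its outputs are real affine combinations of the inputs and all the $z_k$. For $F:\mathbb R^n\to\mathbb R$, let $\operatorname{cost}(F,\varepsilon)$ be the least cost of a circuit that never divides by zero on $[-1,1]^n$ and whose output is within $\varepsilon$ of $F$ there.*

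We shall use the following known facts.

1. If a rational function has a circuit of cost $s$, then it can be computed together with all its partial derivatives at cost $3s$ [2].
2. For a circuit of cost $s$ with $k$ inputs, the Zariski closure of the graph of $(z_1,\dots,z_s)$ is an irreducible complex variety of dimension $k$ and degree at most $2^s$ [15], [6, Chapter 8].
3. On an irreducible affine variety of dimension $k$ and degree $\Delta$, the polynomials of degree at most $\nu$ span a space of dimension at most $\Delta\binom{\nu+k}{k}$ [7].
4. For a smooth map between manifolds of equal dimension, the integral of the absolute Jacobian over a Borel set equals the measure of its image, counted with multiplicity. Preimages at which the Jacobian vanishes may be ignored. This is the area formula [9, Section 3.2].

The first lemma is a dimension count, in the spirit of the annihilating polynomials of [10]. Its point is that the degree depends only on the cost per variable.

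**Lemma 1.** *Let a circuit of cost at most $s$ with $2m$ inputs have outputs $q_1,\dots,q_m$, and put $K:=\lceil50\cdot2^{s/m}\rceil$. Then the inputs and outputs satisfy a nonzero polynomial relation of degree less than $K$ in each of its $3m$ variables.*

*Proof.* There are $K^{3m}$ such monomials, each of total degree at most $3mK$. By facts 2 and 3, they span on the graph a space of dimension at most
$$2^s\binom{3mK+2m}{2m}\le2^s(7K)^{2m}<K^{3m}.\qquad\square$$

The next lemma is a continuous form of the isolation lemma of [11].

**Lemma 2.** *Consider affine functions $b_\alpha+\alpha\cdot\rho$, indexed by a nonempty subset of $\{0,\dots,K-1\}^m$, and let $G,\Lambda>0$. Outside a fraction at most $2mKG/\Lambda$ of the box $[-\Lambda,0]^m$, the largest of these functions exceeds all the others by at least $G$.*

*Proof.* Fix all coordinates except $\rho_j$. The maximum is then a convex piecewise linear function of $\rho_j$ with fewer than $K$ breakpoints. If $\rho_j$ is at distance at least $G$ from them, then every function whose integer slope differs from that of the maximum lies at least $G$ below it. This excludes a fraction at most $2KG/\Lambda$. Now sum over $j$. □

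We also need to know that a polynomial is rarely small.

**Lemma 3.** *Let $M\ge1$ and $0<\delta<1$. Let $Z_1,\dots,Z_k$ be independent complex random variables with $|Z_j|\le M$, each lying in any given disc of radius $\delta$ with probability at most $\beta$. If $B\neq0$ has degree at most $K$ in each variable, then*
$$|B(Z)|\ge\|B\|\,(\delta/4M)^{kK}$$
*except with probability at most $kK\beta$.*

*Proof.* Let $k=1$ and $B=b\prod(z-\zeta)$. Then $\|B\|\le2^K|b|\prod\max\{1,|\zeta|\}$. Except with probability $K\beta$, the point $Z_1$ is at distance at least $\delta$ from all the roots. Distinguishing $|\zeta|\le2M$ from $|\zeta|>2M$, we then have
$$|Z_1-\zeta|\ge(\delta/2M)\max\{1,|\zeta|\},$$
and the claim follows.

For $k>1$, regard $B$ as a polynomial in the last $k-1$ variables. Apply the case $k=1$ to a coefficient polynomial of norm $\|B\|$, substitute $Z_1$, and continue by induction. □

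## 3. Optimality of Recursive Approximation

We start with the upper bound. It combines the recursion of [4] with the classical composition of Zolotarev functions, as used in [5].

**Proposition 1.** *For $n\ge2$ and $0<\varepsilon\le1/2$, a recursion of two dimensional rational functions approximates the max function within $\varepsilon$ on $[-1,1]^n$, using $O(n\log\log(n/\varepsilon))$ operations in all.*

*Proof.* For $0<\lambda<1$, the odd function $z\mapsto2\sqrt\lambda\,z/(z^2+\lambda)$ maps $[0,1]$ into itself. It maps $[\lambda,1]$ into $[\lambda',1]$, where $\lambda':=2\sqrt\lambda/(1+\lambda)$. Notice that $\lambda'\ge\sqrt\lambda$ and $1-\lambda'\le(1-\lambda)^2$.

Start with $\lambda=\eta\le1/4$ and compose $2\lceil\log_2\log_2(1/\eta)\rceil$ of these functions, updating $\lambda$ each time. The first half of the steps raises $\lambda$ to at least $1/2$, and the second half to at least $1-\eta$. The composition $S$ thus satisfies
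$$1-\eta\le S(z)\le1\ \text{ on }[\eta,1],\qquad 0\le|z|-zS(z)\le\eta\ \text{ on }[-1,1].\tag{3.1}$$
For $a,b\in[-1,1]$ and $z=(a-b)/2$, the value $f(a,b):=(a+b)/2+zS(z)$ lies between $a$ and $b$ and is within $\eta$ of their maximum. Take $\eta=\varepsilon/n$ and use $f$ at the $n-1$ inner nodes of a binary tree. □

For later use, observe that $S(z)=zU(z^2)$. The value $U(X)$ is obtained from $U=1$ by the steps $U\leftarrow2\sqrt\lambda\,U/(XU^2+\lambda)$. Hence inverse square roots on $[\eta^2,1]$ can be approximated with relative error $\eta$ at cost $O(\log\log(1/\eta))$.

We now turn to the lower bound. Its core is the statement that a cheap polynomial has approximate sign symmetries. Until the end of the proof of Theorem 1 we fix integers $s\ge m\ge1$ and a number $\Lambda\ge2$. We also fix a nonzero real polynomial $H$ in $m$ variables, of degree at most $d:=2^s$, which has a circuit of cost at most $s$.

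**Definition 2.** *A point $\rho\in\mathbb R^m$ is separated if $H(e^\rho)\ne0$ and*
$$\frac{|H(\sigma e^\rho)|}{|H(e^\rho)|}\notin(e^{-1/2},e^{1/2})$$
*for every $\sigma\in\{-1,1\}^m$ other than $(1,\dots,1)$.*

Write $y=e^{\rho+i\theta}$, with $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^m$. On the set where $H(y)\ne0$, introduce
$$\phi:=\log|H(y)|,\qquad \gamma_j(y):=\frac{y_j\,\partial_jH(y)}{H(y)}=q_j+ip_j,$$
where $q$ and $p$ are real. Since $H$ is real, $\phi$ is even in $\theta$ and $p$ is odd in $\theta$. The chain rule and the Cauchy–Riemann equations give
$$\mathrm d\phi=q\cdot \mathrm d\rho-p\cdot \mathrm d\theta,\qquad \frac{\partial p}{\partial\theta}=\frac{\partial q}{\partial\rho}.\tag{3.2}$$

Put
$$D:=(5d)^{3m},\qquad\tau:=(16\pi mD)^{-1}.$$
The number $D$ bounds all the multiplicities that occur below. Indeed, take $e^{\rho_j},\cos\theta_j,\sin\theta_j$ as unknowns, subject to the $m$ circle equations. After clearing the denominator $|H|^2$, prescribing the value of $\rho_j,\theta_j,p_j,q_j$ or $\phi$ gives a polynomial equation of degree at most $4d$. By Bézout's theorem, a map whose $2m$ components are chosen among these functions takes each value at no more than $D$ points with nonzero Jacobian.

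The next lemma adapts the path following proof of the Borsuk–Ulam theorem [1].

**Lemma 4.** *If $\rho$ is separated and $\|v\|_\infty\le\tau$, then there is a $\theta$ with $p(\rho,\theta)=v$ and $|\phi(\rho,\theta)-\phi(\rho,0)|\le1/4$.*

*Proof.* We suppress $\rho$. The open set
$$\Omega:=\{\theta:H\neq0,\ |\phi(\theta)-\phi(0)|<1/2\}$$
is invariant under $\theta\mapsto-\theta$. Since $\rho$ is separated, $0$ is the only point of $\{0,\pi\}^m$ in $\Omega$. For a real $m\times m$ matrix $A$ with absolute row sums at most $\tau$, consider
$$p(\theta)+A\sin\theta-tv=0,\qquad(\theta,t)\in\Omega\times(-1,1).\tag{3.3}$$
If $\theta\ne0$, then $\sin\theta\ne0$ and the left side is a submersion in $A$. At $\theta=0$, its derivative in $\theta$ is invertible for almost every $A$. By the parametric form of Sard's theorem, for almost every $A$ the solutions of (3.3) form a smooth curve, closed in $\Omega\times(-1,1)$.

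Let $\Gamma$ be the component through $(0,0)$. The involution $(\theta,t)\mapsto(-\theta,-t)$ acts on $\Gamma$ with exactly one fixed point. If $\Gamma$ were a circle, deleting this point would give a continuous involution of the line without fixed points, which is impossible. Hence $\Gamma$ is not compact.

The Bézout count also applies to (3.3) with $\theta_k$ prescribed, since this system has $2m+1$ equations of degree at most $5d$. So $\int_\Gamma|\mathrm d\theta_k|\le2\pi D$ for each $k$. On $\Gamma$ we have $\|p\|_\infty\le2\tau$, and (3.2) yields
$$|\phi(\theta)-\phi(0)|\le4\pi mD\tau=1/4 .$$
This inequality confines $\theta$ to a compact subset of $\Omega$. Therefore $\sup_\Gamma|t|=1$, and by symmetry $\sup_\Gamma t=1$. Passing to a limit, we find a point of this compact subset with $p(\theta)+A\sin\theta=v$. Finally, let $A\to0$ and use compactness again. □

We can now bound the range of scales on which a cheap polynomial can be separated.

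**Theorem 1.** *If the separated points fill at least $7/8$ of the box $[-\Lambda,0]^m$, then*
$$\Lambda\le m^5\,2^{Cs/m}.$$

*Proof.* We may assume $\|H\|=1$. With $u=e^\rho$ and $\omega=e^{i\theta}$ we have
$$q=\tfrac12\big(\gamma(u\omega)+\gamma(u/\omega)\big).$$
By fact 1, this rational function of $(u,\omega)$ has a circuit of cost at most $2m+2(3s+2m)\le12s$. Put $K:=\lceil50\cdot2^{12s/m}\rceil$. By Lemma 1, wherever $H\ne0$,
$$\sum_\alpha e^{\alpha\cdot\rho}B_\alpha(e^{i\theta},q)=0.\tag{3.4}$$
Here $\alpha$ runs over a nonempty subset of $\{0,\dots,K-1\}^m$, and the $B_\alpha$ are nonzero polynomials of degree less than $K$ in each variable. Define
$$M:=24mD^2,\qquad\delta:=\frac{(2\tau)^m}{8mDK^{m+1}(4\pi M)^m},\qquad G:=\log\Big(2K^{3m}M^{mK}(4M/\delta)^{2mK}\Big).$$
The logarithms of $D$, $M$, $K$ and $1/\tau$ are $O(ms)$. Hence $\log(1/\delta)=O(m^2s)$ and $G=O(m^3sK)$. Since $m\le s\le m2^{s/m}$, it follows that $16mKG\le m^52^{Cs/m}$. It thus suffices to derive a contradiction from the assumption $\Lambda\ge16mKG$.

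*Step 1: good scales.* Let $\mathcal G$ be the set of $\rho$ in the box with the following properties:

- (a) $\rho$ is separated;
- (b) one of the numbers $\log\|B_\alpha\|+\alpha\cdot\rho$ exceeds all the others by at least $G$;
- (c) $|\phi(\rho,0)|\le D\Lambda-1$.

By hypothesis and by Lemma 2, each of (a) and (b) fails on at most $1/8$ of the box. For (c), notice that $\phi\le m\log(d+1)$ on the box. If $\rho$ is uniformly distributed, then $e^{\rho_j}$ is bounded by $1$ and has density at most $e^\Lambda/2$. Lemma 3, with discs of radius $e^{-\Lambda}/(8md)$, gives
$$\phi(\rho,0)\ge-md\big(\Lambda+\log(32md)\big)\ge1-D\Lambda$$
outside $1/8$ of the box. Hence $\mathcal G$ has measure at least $\frac58\Lambda^m$.

*Step 2: a Jacobian integral is large.* Introduce
$$X:=\{(\rho,\theta):\rho\in\mathcal G,\ H\ne0,\ \|p\|_\infty\le\tau,\ |\phi|\le D\Lambda\},$$
together with $J:=|\det(\partial p/\partial\theta)|$ and $I:=\Lambda^m(2\tau)^m$. The map $(\rho,\theta)\mapsto(\rho,p)$ has absolute Jacobian $J$. By Lemma 4 and (c), the image of $X$ contains $\mathcal G\times[-\tau,\tau]^m$. The area formula gives
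$$\int_XJ\ge\tfrac58I.\tag{3.5}$$

*Step 3: large values of $q$ contribute little.* Fix $j$ and let
$$\Xi:=\bigwedge_{k\ne j}\mathrm d\rho_k\wedge\bigwedge_{k=1}^m\mathrm dp_k .$$
Taking the exterior product of the first identity in (3.2) with $\Xi$, we obtain
$$q_j\,\mathrm d\rho_j\wedge\Xi=\mathrm d\phi\wedge\Xi+\sum_kp_k\,\mathrm d\theta_k\wedge\Xi.$$
The left side has absolute density $|q_j|J$. Each form on the right is the Jacobian form of a map of multiplicity at most $D$. Using the ranges of their components on $X$, we get
$$\int_X|q_j|J\le D\,\Lambda^{m-1}(2\tau)^m\,(2D\Lambda+2\pi m\tau)\le3D^2I.$$
So the part of $X$ where $\|q\|_\infty>M$ contributes at most $3mD^2I/M=I/8$ to (3.5). Writing $X':=X\cap\{\|q\|_\infty\le M\}$, we have
$$\int_{X'}J\ge\tfrac12I.\tag{3.6}$$

*Step 4: the same integral is small.* By the second identity in (3.2), $J$ is also the absolute Jacobian of $(\rho,\theta)\mapsto(q,\theta)$. Take a point of $X'$, and let $\alpha$ be the dominant index in (b). Estimating the other terms of (3.4) monomial by monomial gives
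$$|B_\alpha(e^{i\theta},q)|\le e^{-G}K^{3m}M^{mK}\|B_\alpha\|=\tfrac12\|B_\alpha\|(\delta/4M)^{2mK}.$$
Apply Lemma 3 with $\theta$ uniform on the torus and $q$ uniform on $[-M,M]^m$, so that we may take $\beta=\delta$. For a given $\alpha$, the last inequality then holds on a set of pairs $(q,\theta)$ of measure at most $2mK\delta(4\pi M)^m$. There are at most $K^m$ indices, and the multiplicity of the map is at most $D$. Consequently,
$$\int_{X'}J\le D\,K^m\cdot2mK\delta(4\pi M)^m=\tfrac14(2\tau)^m\le\tfrac14I.$$
This contradicts (3.6). □

Next we pass from polynomials to circuits that recognize an orthant. This is the test problem that Rabin [14] used for counting comparisons.

**Lemma 5.** *Let $\Lambda\ge2$. Suppose that a circuit of cost $s$ with output $R$ is defined at all $y\in\mathbb R^m$ with $e^{-\Lambda}\le|y_j|\le1$ for every $j$. Suppose that at these points $1\le R(y)\le3$ if all $y_j$ are positive, and $R(y)\ge9$ otherwise. Then*
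$$s+m\ge c\,m\log(\Lambda/m^5).$$

*Proof.* Put $Q_0:=1$. Let $Q_k:=Q_{k-1}^2$ if $z_k=\ell\ell'$, and $Q_k:=Q_{k-1}^2\ell'$ if $z_k=\ell/\ell'$. By induction, the product of $Q_k$ with any affine combination of the inputs and $z_1,\dots,z_k$ is a polynomial of degree at most $2^k$. Hence $Q:=Q_s$ and $QR$ are nonzero polynomials of degree at most $2^s$.

Let $b:=2^{m+3}$ and consider the polynomials
$$H_a:=Q^bR^a=Q^{b-a}(QR)^a,\qquad a=1,\dots,b.$$
Their degrees are at most $2^{s+m+3}$. By repeated squaring, each has a circuit of cost $O(s+m)$.

For almost every $\rho\in[-\Lambda,0]^m$, the polynomial $Q$ is nonzero at all the points $\sigma e^\rho$. For $\sigma\ne(1,\dots,1)$, the number
$$\log|H_a(\sigma e^\rho)|-\log|H_a(e^\rho)|$$
is then an affine function of $a$ with slope at least $\log3>1$. It therefore lies in $(-1/2,1/2)$ for at most one $a$. So $\rho$ is separated for all but at most $2^m=b/8$ of the polynomials $H_a$. By averaging over $\rho$, some $H_a$ is separated on at least $7/8$ of the box. Theorem 1, with $C(s+m)$ in place of $s$, completes the proof. □

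We are ready for the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\varepsilon\le2^{-n^6}$,*
$$c\,n\log\log(1/\varepsilon)\le\operatorname{cost}\big(\max\{x_1,\dots,x_n\},\varepsilon\big)\le C\,n\log\log(1/\varepsilon).$$
*The upper bound is attained by recursion, even if all operations are counted.*

*Proof.* The upper bound is Proposition 1. For the lower bound, let a circuit of cost $s$ have output $\widetilde R$ within $\varepsilon$ of the max function, and put $m:=n-1$.

The output depends on $x$ only through at most $2s+1$ linear forms. If $2s+1<n$, they all vanish at some $v$ with $\max_iv_i=\|v\|_\infty=1$. Then $\widetilde R(v)=\widetilde R(0)$, which is impossible for $\varepsilon<1/2$. Hence $s\ge m/2$.

Now take $\Lambda:=\log(1/(8\varepsilon))\ge L/2$ and
$$R(y):=2+\varepsilon^{-1}\widetilde R(-y_1,\dots,-y_m,0).$$
At the points considered in Lemma 5, the maximum of the arguments is $0$ if all $y_j$ are positive, and at least $8\varepsilon$ otherwise. So the lemma applies. Since $m^5\le L^{5/6}$, it gives
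$$s+m\ge c\,m\big(\tfrac16\log L-\log2\big).$$
Together with $s\ge m/2$, this proves the result. □

## 4. Examples and General Polyhedral Functions

Theorem 2 assumes nothing about the form of the approximation, so it covers the usual smoothing functions.

**Example 1.** The two smoothing functions compared in [4] are the entropy function $t\log\sum_ie^{x_i/t}$ and the recursive Chen–Harker–Kanzow–Smale function. Both are within $O(t\log n)$ of the max function. Let $\varepsilon\le2^{-n^6}$ and $0<t\le c\,\varepsilon/\log n$. Then any circuit evaluating either function within $\varepsilon/2$ on $[-1,1]^n$ has cost $\Omega(n\log L)$. In this range, sharing work among the exponentials, or among the square roots, cannot reduce the cost below that order.

**Example 2.** The proof of Theorem 2 applies, with $m=n$, to $\sum_{j=1}^n\max\{x_j,0\}$. This is a network with one layer of $n$ rectified linear units. For $\varepsilon\le2^{-n^6}$, any network with rational activations of bounded degree that approximates it within $\varepsilon$ on the cube needs $\Omega(n\log L)$ neurons, whatever its depth. So the product of size and $\log\log(1/\varepsilon)$ in [5, Theorem 3] cannot be replaced by a sum.

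In min–max optimization the arguments of the max function often depend on a much smaller number of variables. As $\varepsilon\downarrow0$, it is this dimension that governs the cost, up to a logarithmic factor.

**Theorem 3.** *Let $F=\max\{\ell_1,\dots,\ell_N\}$, where the $\ell_i$ are linear forms on $\mathbb R^n$ whose differences span a space of dimension $r\ge1$. Then, with absolute constants $c$ and $C$,*
$$c\,r\le\liminf_{\varepsilon\downarrow0}\frac{\operatorname{cost}(F,\varepsilon)}{\log L}\le\limsup_{\varepsilon\downarrow0}\frac{\operatorname{cost}(F,\varepsilon)}{\log L}\le C\min\{N,\ r\log N\}.$$

*Proof.* We begin with the lower bound. Let $\ell_1$ be a vertex of the convex hull of the $\ell_i$. The cone $\mathcal C:=\{x:F(x)=\ell_1(x)\}$ has nonempty interior, and its lineality space has codimension $r$. It therefore has a chain of faces $\mathcal C_0\subsetneq\dots\subsetneq\mathcal C_r=\mathcal C$. Choose $v_j\in\mathcal C_j\setminus\mathcal C_{j-1}$. For each $j$, some form $g_j=\ell_1-\ell_i$ vanishes on $\mathcal C_{j-1}$ and is positive at $v_j$.

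Define $\Lambda$ by $8\varepsilon=e^{-(2r+2)\Lambda}$. For $e^{-\Lambda}\le|y_j|\le1$, put
$$x(y):=\sum_{j=1}^re^{-2j\Lambda}y_jv_j,$$
which lies in the cube when $\varepsilon$ is small. If all $y_j$ are positive, then $(F-\ell_1)(x(y))=0$. If $y_j<0$, then for small $\varepsilon$,
$$(F-\ell_1)(x(y))\ge-g_j(x(y))\ge e^{-(2j+1)\Lambda}g_j(v_j)-O_F(e^{-(2j+2)\Lambda})\ge8\varepsilon.$$
If $\widetilde R$ approximates $F$ within $\varepsilon$, then Lemma 5 applies to $2+\varepsilon^{-1}(\widetilde R-\ell_1)(x(y))$. Since $\log\Lambda/\log L\to1$, the lower bound follows.

The upper bound $CN$ follows from Proposition 1 after scaling. We prove the bound $Cr\log N$ in three steps. The constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $F$, and $\eta$ is a sufficiently small fixed multiple of $\varepsilon$. Let $h_j$ run over the nonzero differences $\ell_i-\ell_{i'}$, and put $b_j:=(h_j(x)^2+\eta^2)^{1/2}$.

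*Step 1: there are only $r$ scales.* Choose a basis among the $h_j$ greedily, always adding a form with the least $b_j$ outside the current span. Let $\mu_1\le\dots\le\mu_r$ be the corresponding values of $b_j$. If $h_j$ enters the span at stage $k$, then $b_j\asymp\mu_k$.

Let $e_0:=1$. Let $e_k$ be the sum of $\prod_{j\in\mathcal I}b_j^{-2}$ over all sets $\mathcal I$ indexing $k$ linearly independent forms. In such a set the $i$th smallest $b_j$ is at least $\mu_i$. Thus $e_k\asymp(\mu_1\cdots\mu_k)^{-2}$, and the rational function $e_{k-1}/e_k$ is of order $\mu_k^2$.

By the remark after Proposition 1, we can compute numbers $u_k\asymp1/\mu_k$, for $k=1,\dots,r$, at cost $O(r\log L)+O_F(1)$. It follows that
$$a_j:=\sum_{k=1}^r\frac{u_k}{1+u_k^2b_j^2}\asymp\frac1{b_j}\qquad\text{for every }j.$$

*Step 2: one of $r+1$ shifts avoids all ties.* Choose generic vectors $w_0,\dots,w_r\in\mathbb R^n$. Any forms $h_{j_0},\dots,h_{j_r}$ satisfy a nontrivial relation $\sum_k\lambda_kh_{j_k}=0$, and by genericity $\sum_k\lambda_kh_{j_k}(w_k)\ne0$. Hence $\max_k|h_{j_k}(x+\eta w_k)|\gtrsim\eta$.

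For every $x$ there is therefore a $k$ such that $|h_j(x+\eta w_k)|\gtrsim\eta$ for all $j$. This implies $|h_j(x+\eta w_k)|\gtrsim b_j$. The vectors $z^{(k)}$ with coordinates $a_jh_j(x+\eta w_k)$ thus lie in a fixed cube. At least one of them satisfies $\min_j|z_j^{(k)}|\ge2\kappa$, where $\kappa>0$ depends only on $F$.

*Step 3: identifying the active form.* Let $T$ be a Chebyshev polynomial whose degree is a power of two in $[N,2N)$, and let $\xi_1,\dots,\xi_N$ be distinct roots of $T$. The map
$$\psi(\xi):=\xi-\frac{T(\xi)T'(\xi)}{T(\xi)^2+T'(\xi)^2}$$
has cost $O(\log N)$ and moves each real number by at most $1/2$. Its iterates converge quadratically near each $\xi_i$.

By the Weierstrass theorem, there are fixed polynomials $P$ and $W$ with the following properties on the cube of Step 2:

- $|P(z)|\le1$ if $\min_j|z_j|\le\kappa$, and $P(z)\ge2$ if $\min_j|z_j|\ge2\kappa$.
- Suppose that $\min_j|z_j|\ge\kappa$ and that $z$ has the signs of the $h_j$ on some open region. Then $W(z)$ lies in the neighborhood of quadratic convergence of $\xi_i$, where $\ell_i=F$ on that region.

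Apply $\psi$ to each $W(z^{(k)})$ a total of $\log_2L+O_F(1)$ times, and call the result $\zeta_k$. Put $R_k:=\sum_iE_i(\zeta_k)\ell_i(x)$, where the $E_i$ are the Lagrange polynomials for $\xi_1,\dots,\xi_N$. If $\min_j|z^{(k)}_j|\ge\kappa$, then $|R_k-F(x)|\lesssim\eta$. In every case $|R_k|\lesssim(\log L)^N\lesssim1/\eta$.

Let $\nu$ be the least power of two with $2^\nu\ge\eta^{-2}$. In the weighted average
$$\frac{\sum_kP(z^{(k)})^\nu R_k}{\sum_kP(z^{(k)})^\nu},$$
each index with $\min_j|z_j^{(k)}|<\kappa$ has weight at most $\eta^2$. The average is therefore within $O_F(\eta)$ of $F(x)$. The total cost is $O(r\log N\log L)+O_F(1)$. □

## 5. Conclusion

For $\varepsilon\le2^{-n^6}$, approximating the $n$ dimensional max function by an arithmetic circuit is as expensive, up to an absolute constant, as approximating $n-1$ separate two dimensional maxima. The recursive scheme of [4] is therefore optimal in this range. For a fixed maximum of $N$ linear forms and $\varepsilon\downarrow0$, it remains optimal when $N=O(r)$, and it can be improved when $N$ is much larger than $r\log N$.

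The restriction on $\varepsilon$ comes from the Bézout estimates in Theorem 1. Our argument gives no superlinear bound when $\log(1/\varepsilon)\le n^5$, and we do not know whether the lower bound of Theorem 2 holds there. We also leave open the leading constant and whether the factor $\log N$ in Theorem 3 is necessary.
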